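# Exact and approximate decomposition in a fixed number of rank-(1, L, L) terms: complexity and the price of correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block term decompositions are often used with a few blocks of large rank, a regime which the hardness of tensor rank does not address. We study decomposition in $R$ rank-$(1,L,L)$ terms, over the real or complex numbers, when $R$ is fixed and $L$ is part of the input. The first part of the paper settles the exact problem. For $R\le3$, a randomized polynomial-time algorithm finds a decomposition whenever one exists. For every $R\ge4$, deciding existence is NP-hard. The second part concerns least squares. We compete with the best sum of $R$ blocks whose normalized first-mode vectors have a Gram matrix with smallest eigenvalue at least $\lambda$. A non-iterative polynomial-time algorithm comes within a factor $13R/\lambda$ of its squared error, up to an arbitrarily small additive term. Unless P = NP, no polynomial-time algorithm achieves $\lambda^{\varepsilon-\gamma}$ times a polynomial in the dimensions, for any $\varepsilon>0$. Here $\gamma=1/3$ for $R=3$, $\gamma=1/2$ for $R=4$, and $\gamma=1$ for $R\ge5$. The hard instances have $\lambda$ inverse-polynomial in the dimensions. Thus the exponent of $\lambda$ in the upper bound is optimal from five blocks on.

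**Key words.** Block term decomposition, low-rank approximation, deflation, NP-hardness, tensor.

**AMS subject classifications.** 15A69, 65F99, 68Q17.

## 1. Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A decomposition of $\mathcal X\in\mathbb F^{I\times J\times K}$ in rank-$(1,L_r,L_r)$ terms [4] is an expression

$$\mathcal X=\sum_{r=1}^R a_r\otimes M_r,\qquad a_r\in\mathbb F^I,\quad \operatorname{rank}M_r\le L_r. \tag{1}$$

We call its terms *blocks* and the $a_r$ *mixing vectors*.

A single block poses little difficulty. It is recognized from the ranks of the unfoldings. It can also be fitted, with a squared error at most three times the minimum, by the truncated higher-order SVD (THOSVD) [5], by its sequential variant [22], or by the SeLRAP algorithm of Goulart and Comon [10].

Those authors also proposed a deflation algorithm, DBTD, which fits several blocks by refitting them one at a time. In their experiments with three blocks of rank between 30 and 90, it performed well at low correlation and slowed down as the correlation grew. They left guarantees for it as an open problem.

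This raises two questions which concern all algorithms. How many blocks of large rank can be computed efficiently? And does the quasi-optimality available for one block extend to several, or must every efficient method pay for correlation?

### 1.1. Exact decomposition

We answer the first question completely. For $R\le3$ and arbitrary $L_r$, problem (1) is solvable in randomized polynomial time for every rational tensor (Theorem 3). No genericity or uniqueness is assumed. For each fixed $R\ge4$ it is NP-hard, even with equal ranks and $I=R-1$ (Theorem 5).

### 1.2. Approximation and correlation

For $I\ge R$ and $0<\lambda\le1$, define

$$\mathrm{OPT}_\lambda(\mathcal X)=\min\Big\|\mathcal X-\sum_r a_r\otimes M_r\Big\|_F^2. \tag{2}$$

The minimum is over $\operatorname{rank}M_r\le L_r$ and unit vectors $a_r$ whose Gram matrix has all eigenvalues at least $\lambda$. It is attained, because the constraint on the $a_r$ bounds the $M_r$. In the experiments of [10], with correlation parameter $\rho$, the true blocks have $\lambda=1-\rho^{1/3}$.

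For fixed $R$, we obtain squared error $(13R/\lambda)\,\mathrm{OPT}_\lambda$ in polynomial time, up to an arbitrarily small additive term (Theorem 6). If the mixing vectors are known, a convex program followed by one deflation sweep comes within a factor $1/\lambda$ of the best fit with those vectors (Proposition 7).

Conversely, unless P = NP, the factor $1/\lambda$ cannot be replaced by $\lambda^{\varepsilon-\gamma_R}$ for any $\varepsilon>0$, where

$$\gamma_3=\tfrac13,\qquad\gamma_4=\tfrac12,\qquad\gamma_R=1\quad(R\ge5). \tag{3}$$

This holds even if a polynomial factor in the dimensions is conceded (Theorem 8). It is a worst-case statement, proved on instances where $\lambda$ is inverse-polynomial in the dimensions.

### 1.3. Basic definitions and notation

The slices of $\mathcal X$ are $X_1,\dots,X_I\in\mathbb F^{J\times K}$, and $\mathcal X(w)=\sum_iw_iX_i$. An $I\times I$ matrix acts on $\mathcal X$ along the first mode. We write $\mathbf I$ for an identity matrix, $\mathbf 1$ for the all-ones vector and $e_i$ for coordinate vectors. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

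Running times count bit operations. Inputs are dense arrays with rational real and imaginary parts. Approximation algorithms receive an accuracy parameter $b$ in unary and return blocks in rational factored form.

### 1.4. Paper organization

Section 2 reviews earlier work and states two classical tools. Section 3 treats exact decomposition. Section 4 gives the approximation algorithms and section 5 the lower bounds. Section 6 lists what remains open.

## 2. State of the art

### 2.1. Algorithms and hardness results

Algebraic algorithms for (1) are available under rank or genericity conditions [4, 6, 13, 14]. Nakatsukasa, Soma and Uschmajew [18] treat the related search for a low-rank basis of a matrix subspace. For matrix pencils, the ranks attainable with two blocks are described in [11].

For $L_r=1$, problem (1) is tensor rank, which is NP-hard when $R$ grows [12]. Tensors of bounded rank can be decomposed [3] and approximated [21] efficiently. The factor attained by THOSVD and its sequential variant for general multilinear ranks was recently shown to be tight for those algorithms [7]. We know of no earlier hardness result for (1) with a bounded number of blocks, and of no earlier polynomial-time algorithm covering all tensors with three blocks.

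### 2.2. Two classical tools

**THEOREM 1** (three subspaces; see [8, 9]). *Every triple of subspaces of $\mathbb F^J$ is, after a change of basis, a direct sum of copies of nine triples. Eight of them live in a line, with each subspace equal to zero or to the line. The ninth consists of the lines spanned by $e_1$, $e_2$ and $e_1+e_2$ in $\mathbb F^2$.*

Systems of four subspaces involve continuous parameters, and systems of five contain the classification of pairs of matrices under similarity [9]. These facts motivate our constructions, as does the universality of subrepresentation problems [20]. They are not used in the proofs.

**THEOREM 2** ([2, Chapter 13]). *Fix the number of variables. Given a finite family of rational polynomials in dense form, one can compute in polynomial time a set of real algebraic points which realizes every sign pattern that the family attains on real points. The signs at these points are also obtained, and their coordinates can be approximated in time polynomial in the input size and the number of digits.*

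Reducing a low-rank problem to a few variables and then applying such a result is a known strategy [19, 21].

## 3. Exact decomposition

### 3.1. Three blocks

We take $R=3$, allowing $L_r=0$. If the slices span a space of dimension greater than three, there is no decomposition. Otherwise it suffices to decompose a maximal independent set of slices, so we may assume $I\le3$.

Call a *model* a triple of matrices $(V_1,V_2,V_3)$ whose columns are the standard bases of the subspaces in a direct sum from Theorem 1, with $V_r$ having at most $L_r$ columns. There are at most $(J+1)^9$ models.

Apply Theorem 1 to the column spaces of the $M_r$. It shows that (1) is solvable if and only if, for some model and some $A=(a_{ir})\in\mathbb F^{I\times3}$, the system

$$GX_i=\sum_{r=1}^3a_{ir}V_rC_r,\qquad i=1,\dots,I, \tag{4}$$

has a solution with $G$ invertible. In that case $M_r=G^{-1}V_rC_r$.

For fixed $A$, system (4) is *linear* in $z=(G,C_1,C_2,C_3)\in\mathbb F^s$. Write it as $\Omega(A)z=0$, and let $G(z)$ denote the first component of $z$. Put $H=\Omega^H\Omega$ and

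$$\det(t\mathbf I-H)=\sum_{i=0}^s c_i(A)t^i,\qquad Q_j(A)=\sum_{i=j}^sc_i(A)H^{i-j}.$$

If $\ker\Omega(A)$ has dimension $j$, then $Q_j(A)$ is a nonzero multiple of the orthogonal projector onto this kernel.

**Algorithm 1.** For each model, draw $\xi$ uniformly from $\{1,\dots,2J\}^s$. For $j=1,\dots,s$, search by Theorem 2 for a matrix $A$ such that

$$\Omega(A)Q_j(A)\xi=0,\qquad \det G\big(Q_j(A)\xi\big)\ne0. \tag{5}$$

If one is found, return the decomposition given by $z=Q_j(A)\xi$.

**THEOREM 3.** *Let $R\le3$. Algorithm 1 runs in polynomial time, and every decomposition it returns is valid and has algebraic entries. If (1) is solvable over $\mathbb F$, it returns a decomposition with probability at least $1/2$.*

*Proof.* Conditions (5) involve polynomially many polynomials, of polynomial degree, in at most 18 real variables. Their coefficients can be computed by interpolation. This gives the running time, and validity follows from (4).

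Suppose that (4) has a solution with $G$ invertible, for some model and some $A$. Let $j=\dim\ker\Omega(A)$. The first condition in (5) then holds for every $\xi$. The determinant in the second is a nonzero polynomial in $\xi$ of degree at most $J$. By the Schwartz–Zippel lemma, it vanishes with probability at most $1/2$. ∎

### 3.2. Four or more blocks

We begin with a problem on invariant subspaces.

**LEMMA 4.** *Given rational $n\times n$ matrices $B,C$ with $n=2k$, it is NP-hard to decide whether some $k$-dimensional subspace $U\subset\mathbb F^n$ satisfies*

$$BU\subset U,\qquad U\oplus CU=\mathbb F^n. \tag{6}$$

*Proof.* We reduce from 2-in-4-SAT. Each clause lists four variables, and exactly two of them must be true. This problem is NP-complete by Schaefer's theorem [23].

Create one coordinate for each occurrence of a variable, and four further coordinates $p_x,q_x,\bar p_x,\bar q_x$ for each variable $x$. Arrange them in two *chains* per variable:

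$$(p_x,\ \text{the occurrences of }x,\ q_x)\qquad\text{and}\qquad(\bar p_x,\bar q_x).$$

Let $B$ have one Jordan block on each chain, with distinct integer eigenvalues. Its invariant subspaces are spanned by the sets $\Sigma$ of coordinates which meet every chain in an initial segment.

Partition the coordinates also into *groups*: the four occurrences in each clause, and the pairs $\{p_x,\bar p_x\}$ and $\{q_x,\bar q_x\}$. Let $C$ be block diagonal over the groups, with Cauchy blocks $(1/(i+j))$. All minors of such a block are nonzero. For the span $U$ of a set $\Sigma$ of size $k$, the second condition in (6) says that the submatrix $C[\Sigma^c,\Sigma]$ is invertible. This holds exactly when $\Sigma$ contains half of every group.

Let $\chi$ be the indicator of a set with both properties. The first chain gives $\chi(p_x)\ge\chi(q_x)$, and the second gives $1-\chi(p_x)\ge1-\chi(q_x)$. Hence $\chi$ is constant on the first chain, and it defines a satisfying assignment. Conversely, every satisfying assignment defines such a set. ∎

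**THEOREM 5.** *Fix $R\ge4$. Given a rational $(R-1)\times J\times J$ tensor and an integer $L$, it is NP-hard to decide whether the tensor is a sum of $R$ blocks over $\mathbb F$ with $\operatorname{rank}M_r\le L$.*

*Proof.* Take $B,C$ from Lemma 4 and number the blocks $0,\dots,R-1$. Put

$$S_1=C+t\mathbf I,\qquad S_2=S_1+\mathbf I,\qquad S_3=S_1+B,\qquad S_i=S_1\quad(3<i<R),$$

where the integer $t$ makes all these matrices invertible. Let $h=Rk$ and $L=h+k$, so that

$$(R-1)L<Rh,\qquad(R-2)L<(R-1)h. \tag{7}$$

Split $J=Rh+n$ coordinates into parts $0,\dots,R-1$ of size $h$ and a last part of size $n$. Let $H_r$ be the diagonal projector onto part $r$. We regard $n\times n$ matrices as acting on the last part. Define

$$Z_0=H_0,\qquad Z_i=H_i+S_i^{-1},\qquad a_i=e_i\quad(1\le i<R),\qquad a_0=-\mathbf 1,$$

and $\mathcal X=\sum_ra_r\otimes Z_r$. Its slices are $X_i=Z_i-Z_0$.

*From a subspace to a decomposition.* Suppose that $U$ satisfies (6). Define $Y$ by $Yu=0$ and $YCu=u$ for $u\in U$. Then $Y$ has rank $k$, and $YS_iu=u$ on $U$. Thus $S_i^{-1}-Y$ vanishes on $S_iU$ and has rank at most $k$. The matrices $M_r=Z_r-Y$ have rank at most $L$. They decompose $\mathcal X$ because $\sum_ra_r=0$.

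*The mixing vectors are forced.* Suppose that $\mathcal X=\sum_r\hat a_r\otimes M_r$ with ranks at most $L$. For every $w$,

$$h\cdot\#\{r:w^Ta_r\ne0\}\le\operatorname{rank}\mathcal X(w)\le L\cdot\#\{r:w^T\hat a_r\ne0\}.$$

If some $\hat a_r$ is not a nonzero multiple of any $a_s$, a generic $w$ with $w^T\hat a_r=0$ contradicts the first inequality in (7). If two of the $\hat a_r$ are multiples of the same $a_s$, a generic $w$ with $w^Ta_s=0$ contradicts the second. After reordering and rescaling, $\hat a_r=a_r$ for all $r$.

*Recovering the subspace.* Put $W=-M_0$, so that $X_i=W+M_i$. The slice $X_i$ is invertible on parts $0$, $i$ and the last part, and is zero elsewhere. Its rank is therefore $2L$. Hence $W$ has rank $L$, and the column space of $X_i$ is the direct sum of those of $W$ and $M_i$. The same holds for row spaces (this is the rank additivity of [16]). Taking $i=1,2$ shows that $W$ is supported on part $0$ and the last part. We view it as an operator on $\mathbb F^h\oplus\mathbb F^n$.

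Let $v$ lie in the column space of $W$, and put $x=((-\mathbf I)\oplus S_i)v$. Then $v=X_ix=Wx+M_ix$, and directness gives

$$W\big((-\mathbf I)\oplus S_i\big)v=v. \tag{8}$$

Let $U$ be the projection of the column space of $W$ onto $\mathbb F^n$. Its dimension is at least $L-h=k$. Subtracting instances of (8) shows that $W$ vanishes on $0\oplus U$ and on $0\oplus BU$. But $\ker W$ has dimension $h+n-L=k$. Therefore $\ker W=0\oplus U$, $\dim U=k$ and $BU\subset U$, and the column space of $W$ is $\mathbb F^h\oplus U$.

Equation (8) now gives $W(0\oplus Cu)=0\oplus u$ for $u\in U$. So $Cu\in U$ implies $u=0$, which completes (6). ∎

## 4. Quasi-optimal approximation

### 4.1. Formulation and algorithm

Let $P$ be the orthogonal projector onto an $R$-dimensional subspace $\mathcal S\subset\mathbb F^I$. Every basis $A=[a_1,\dots,a_R]$ of $\mathcal S$ determines matrices $Z_r(A)$ through $P\mathcal X=\sum_ra_r\otimes Z_r(A)$. Define the total tail

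$$t(A)=\sum_r\sum_{i>L_r}\sigma_i\big(Z_r(A)\big)^2,$$

where $\sigma_i$ is the $i$th largest singular value. The algorithm finds a basis with nearly minimal tail and then truncates.

**Algorithm 2** (with tolerance $\epsilon>0$).

1. Compute a rational $R$-dimensional subspace $\mathcal S$ for which $\|\mathcal X-P\mathcal X\|_F^2$ is within $\epsilon$ of its minimum, by an approximate SVD of the first unfolding.
2. Write $A=W\Theta$, with $W$ a rational basis of $\mathcal S$ and $\Theta\in\mathbb F^{R\times R}$. Form the polynomials $\|a_r\|^2-1$ and the coefficients of the characteristic polynomials of
$$A^HA-\lambda\mathbf I\qquad\text{and}\qquad|\det\Theta|^2\big(Z_r(A)Z_r(A)^H-2^j\epsilon\,\mathbf I\big).$$
Here $1\le r\le R$, and $j$ runs from $0$ until $2^j\epsilon\ge\|\mathcal X\|_F^2/\lambda$.
3. Apply Theorem 2 to this family. Keep the sample points with unit columns and $A^HA\succeq\lambda\mathbf I$.
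4. At each of them, truncate the SVD of every $Z_r(A)$ to rank $L_r$. Return the best resulting sum of blocks.

### 4.2. Analysis

**THEOREM 6.** *Fix $R$, and let $I\ge R$. Given $\mathcal X$, the ranks $L_r$, a rational $\lambda\in(0,1]$ and $b$, Algorithm 2 with a suitable $\epsilon$ computes in polynomial time a sum $\hat{\mathcal X}$ of $R$ blocks of these ranks such that*

$$\|\mathcal X-\hat{\mathcal X}\|_F^2\le\frac{13R}{\lambda}\,\mathrm{OPT}_\lambda(\mathcal X)+2^{-b}.$$

*Proof.* Let $\mathcal X^\star$ attain (2), and let $\mathcal S^\star$ be the span of its mixing vectors. Put $\omega=\mathrm{OPT}_\lambda+\epsil on$, abbreviated below as $\omega$; that is, $\omega=\mathrm{OPT}_\lambda+\epsilon$. The first unfolding of $\mathcal X^\star$ has rank at most $R$, so $\|\mathcal X-P\mathcal X\|_F^2\le\omega$.

Write the restriction of $P$ to $\mathcal S^\star$ in polar form $QD$, with $Q:\mathcal S^\star\to\mathcal S$ an isometry and $0\preceq D\preceq\mathbf I$. Since $(\mathbf I-D)^2\preceq\mathbf I-D^2$, we have $\|Qx-Px\|\le\|x-Px\|$ on $\mathcal S^\star$. With $\mathcal E=\mathcal X-\mathcal X^\star$, it follows that

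$$\|P\mathcal X-Q\mathcal X^\star\|_F\le\|P\mathcal E\|_F+\|(\mathbf I-P)\mathcal E\|_F+\|(\mathbf I-P)\mathcal X\|_F\le(\sqrt2+1)\sqrt\omega.$$

The mixing vectors of $Q\mathcal X^\star$ form a basis $A^\star$ of $\mathcal S$ with the same Gram matrix as before. By the Eckart–Young theorem,

$$\lambda\,t(A^\star)\le\|P\mathcal X-Q\mathcal X^\star\|_F^2\le6\omega.$$

Some sample point $A$ has the same sign pattern as $A^\star$. By Descartes' rule, the signs of the coefficients of its characteristic polynomial determine the inertia of a Hermitian matrix. So $A$ is kept in step 3. Moreover, $Z_r(A)$ and $Z_r(A^\star)$ have equally many squared singular values above each threshold $2^j\epsilon$, and none above the last. Hence

$$\sigma_i(Z_r(A))^2\le2\sigma_i(Z_r(A^\star))^2+\epsilon,\qquad t(A)\le2t(A^\star)+RJ\epsilon.$$

As $\|A\|^2\le R$, truncation at this point has squared error at most

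$$\omega+R\,t(A)\le(1+12R/\lambda)\,\omega+R^2J\epsilon.$$

Choose $\epsilon$ so that its total contribution is $2^{-b-1}$. By Cramer's rule, the expressions in step 2 are polynomials in at most $2R^2$ real variables, and their number, degrees and bit sizes are polynomially bounded. At the retained points, $\|Z_r(A)\|_F\le\|\mathcal X\|_F/\sqrt\lambda$. Polynomially many digits in step 4 therefore keep the additional error below $2^{-b-1}$. ∎

### 4.3. Known mixing vectors and deflation

Suppose that unit vectors $a_r$ are given, with smallest Gram eigenvalue $\lambda>0$. Let $f(M)=\|\mathcal X-\sum_ra_r\otimes M_r\|_F^2$.

Denote by $\|\cdot\|_{(L)}$ the spectral $L$-support norm [1, 17]. Its unit ball is the convex hull of the matrices with rank at most $L$ and Frobenius norm at most one. The quantity $v_r(M)=\|M\|_{(L_r)}^2-\|M\|_F^2$ is nonnegative, and it vanishes when $\operatorname{rank}M\le L_r$. In the spirit of the convex envelopes of [15], put

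$$g(M)=f(M)+\lambda\sum_rv_r(M_r).$$

This function is convex, since $f(M)-\lambda\sum_r\|M_r\|_F^2$ is.

**PROPOSITION 7.** *Let $R$ be arbitrary, and start from an unconstrained minimizer of $g$. For $r=1,\dots,R$, replace the $r$th term by the block with mixing vector $a_r$ and rank at most $L_r$ that minimizes the current error. The result has squared error at most $1/\lambda$ times the minimum of $f$ under the rank constraints.*

*Proof.* By the definition of the norm, $M_r$ is the mean of a random matrix of rank at most $L_r$ and Frobenius norm at most $\|M_r\|_{(L_r)}$. Substituting this random matrix increases the expected squared error by its variance, which is at most $v_r(M_r)$. The best replacement does no worse. The final error is thus at most $f+\sum_rv_r\le g/\lambda$, evaluated at the minimizer. Finally, $g=f$ wherever the rank constraints hold. ∎

The rounding step is one sweep of the deflation of [10], with the mixing vectors held fixed.

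## 5. Lower bounds for approximation

**THEOREM 8.** *Fix $R\ge3$, $\varepsilon>0$ and $q\ge0$, and let $\gamma_R$ be given by (3). Suppose that a polynomial-time algorithm, given a rational $R\times J\times K$ tensor $\mathcal X$, a common rank bound $L$, $\lambda$ and $b$, always returns a sum of $R$ blocks of rank at most $L$ with*

$$\|\mathcal X-\hat{\mathcal X}\|_F^2\le(J+K)^q\,\lambda^{\varepsilon-\gamma_R}\,\mathrm{OPT}_\lambda(\mathcal X)+2^{-b}. \tag{9}$$

*Then P = NP. This holds even if $\lambda$ is restricted to be at least $(J+K)^{-q'}$, for a constant $q'$ depending on $R,\varepsilon,q$.*

No restriction is placed on the mixing vectors which the algorithm returns. We first show that they can be prescribed, and then build a hard instance with prescribed vectors.

### 5.1. Prescribing the mixing vectors

Let $A=[a_1,\dots,a_R]$ be a rational square matrix with singular values in $[\delta,1]$. Let $T_1,\dots,T_R$ be rational matrices of equal size, and let $0\le\ell_r\le\ell$ be integers. Put

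$$e^\star=\min_{\operatorname{rank}M_r\le\ell_r}\Big\|\sum_ra_r\otimes(M_r-T_r)\Big\|_F. \tag{10}$$

**LEMMA 9.** *Given these data and a rational $\beta\in(0,1]$, set $L=R^2\ell+1$. One can construct in polynomial time a tensor $\mathcal X$, with at most $RL$ additional rows and columns, such that:*

1. *some sum of $R$ blocks of rank at most $L$, with mixing vectors $a_r$, is at distance $e^\star$ from $\mathcal X$;*
2. *if any sum of $R$ blocks of rank at most $L$ is within distance $\beta$ of $\mathcal X$, then $e^\star\le2\beta$.*

*Proof.* Let $h_r=L-\ell_r$ and $h=\sum_rh_r$. Then $h\ge R(L-\ell)>(R-1)L$. Split $h$ new coordinates into parts of sizes $h_r$, with diagonal projectors $H_r$. Define

$$Z_r=\kappa H_r\oplus T_r,\qquad\mathcal X=\sum_ra_r\otimes Z_r,$$

where $\kappa$ is large. Assertion 1 is immediate.

For assertion 2, suppose that $\mathcal X+\mathcal E=\sum_r\hat a_r\otimes M_r$ with $\|\mathcal E\|_F\le\beta$. Write $\mathcal E=\sum_ia_i\otimes E_i$, so that $\|E_i\|_F\le1/\delta$. With $y_r=A^{-1}\hat a_r$,

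$$Z_i+E_i=\sum_ry_{ir}M_r. \tag{11}$$

Put $\zeta=1/(\delta\kappa)$. In this proof, implied constants depend only on $R$. The leading $h\times h$ block of $(Z_i+E_i)/\kappa$ is $D_i=H_i+O(\zeta)$. Write $D(w)=\sum_iw_iD_i$. If $w$ annihilates $g$ of the vectors $y_r$, then

$$\operatorname{rank}D(w)\le(R-g)L. \tag{12}$$

*Each $y_r$ is close to a coordinate vector.* Since $D(\mathbf 1)=\mathbf I+O(\zeta)$ is invertible, (12) gives $y_r\ne0$. Rescale $y_r$ so that an entry of largest modulus equals $1$, and let $s(r)$ be its position. For $i\ne s(r)$, choose $w_i$ of modulus one with $w_iy_{ir}=|y_{ir}|$. Put $w_{s(r)}=-\sum_{i\ne s(r)}|y_{ir}|$. Then $w^Ty_r=0$, so $D(w)=\sum_iw_iH_i+O(\zeta)$ is singular. This forces $w_{s(r)}=O(\zeta)$, that is, $y_r=e_{s(r)}+O(\zeta)$.

*The map $s$ is a permutation.* Suppose that it misses $i$. The matrix $D(\mathbf 1)^{-1}D_i=H_i+O(\zeta)$ has exactly $h-h_i\le(R-1)L$ eigenvalues in the disc $|z|<1/2$, by the Bauer–Fike theorem and continuity. All the numbers $z_r=y_{ir}/(\mathbf 1^Ty_r)$ lie in this disc. If $g$ of them equal $z$, apply (12) to $w=e_i-z\mathbf 1$. It shows that $z$ is an eigenvalue of multiplicity at least

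$$h-(R-g)L\ge g(L-R\ell).$$

The disc thus contains at least $R(L-R\ell)>(R-1)L$ eigenvalues, a contradiction.

*Removing the new coordinates.* After reordering, $(y_{ir})=\mathbf I+O(\zeta)$. Solve (11) for $M_r$, and keep only the rows and columns belonging to part $r$ or to $T_r$. Let $E_r^0$ be the restriction of $E_r$ to the latter, and put $u=1/\delta+\max_i\|T_i\|_F$. We obtain

$$\begin{bmatrix}\kappa(\mathbf I+O(\zeta))&O(1/\delta)\\O(1/\delta)&T_r+E_r^0+O(\zeta u)\end{bmatrix}.$$

The upper left estimate is in spectral norm and the others are in Frobenius norm. The Schur complement equals $T_r+E_r^0+O(\zeta u)$ and has rank at most $L-h_r=\ell_r$. Hence $e^\star\le\beta+O(\zeta u)$. A value of $\kappa$ polynomial in $u/\beta$ makes this at most $2\beta$. ∎

### 5.2. Construction

Take a simple graph whose vertices are partitioned into $c\ge3$ independent classes. Deciding whether it has a $c$-clique is NP-hard. Let $k=\binom c2$, and let $m$ be the number of edges. We may assume that $m$ is at least $k$ and at least the number of vertices, by adding a disjoint complete bipartite graph. Define the following matrices:

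- $\Lambda=\operatorname{diag}(1,\dots,m)$.
- $\Delta$ is the signed vertex–edge incidence matrix, padded with zero rows to size $m\times m$.
- $P_1=P_2$ has $d_1=d_2=k$ rows, which sum the edge coordinates joining each pair of classes.
- $P_3$ has $d_3=c-1$ rows, which sum the vertex coordinates in each of the first $c-1$ classes.

For $\alpha=(\alpha_1,\dots,\alpha_R)\in(\mathbb F^m)^R$, with the convention $\alpha_r=0$ for $r>R$, consider three tests:

$$\psi_1=\alpha_1+\alpha_2+\alpha_3,\qquad\psi_2=\alpha_2-\Lambda\alpha_1+\alpha_4,\qquad\psi_3=\Delta\alpha_1+\alpha_5.$$

They will force three subspaces to agree, to be spanned by edges, and to come from a clique. Each test after the first is separated from its predecessor either by an additional block or by a change of scale. Given a rational $\theta\in(0,1/4]$, the scales are as follows.

| | $t_1$ | $t_2$ | $t_3$ | $\delta$ |
|---|---|---|---|---|
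| $R=3$ | $1$ | $\theta$ | $\theta^2$ | $\theta^3$ |
| $R=4$ | $1$ | $1$ | $\theta$ | $\theta^2$ |
| $R\ge5$ | $1$ | $1$ | $1$ | $\theta$ |

In all cases $\delta=\theta t_3=\theta^{1/\gamma_R}$. Let $p=d_1+d_2+d_3$. Define $\Phi_r\in\mathbb Q^{3m\times m}$ and $\Pi_r\in\mathbb Q^{p\times m}$ by

$$\phi(\alpha)=\sum_r\Phi_r\alpha_r=(t_j\psi_j)_{j=1}^3,\qquad\pi(\alpha)=\sum_r\Pi_r\alpha_r=(t_jP_j\psi_j)_{j=1}^3.$$

Set $k_r=k$ for $r\le4$, $k_5=c-1$, and $k_r=0$ for $r>5$. With $\tau=\delta^{-2}$, the data for (10) are

$$T_r=\begin{bmatrix}\tau\mathbf I_p&\tau^2\Pi_r\\0&\tau\Phi_r\end{bmatrix},\qquad\ell_r=p+m-k_r,\qquad A=\mathbf I-\frac{1-\delta}{R}\mathbf 1\mathbf 1^T.$$

The singular values of $A$ are $1$ and $\delta$. If the matrices $E_r=M_r-T_r$ have mean $\bar E$, then

$$\Big\|\sum_ra_r\otimes E_r\Big\|_F^2=\sum_r\|E_r-\bar E\|_F^2+R\delta^2\|\bar E\|_F^2. \tag{13}$$

A correction shared by all blocks is therefore cheap.

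### 5.3. Analysis

**LEMMA 10.** *There is a positive integer $n_1$, depending only on $R$, with the following properties.*

1. *If the graph has a $c$-clique, then $(e^\star)^2\le4Rm\delta^2$.*
2. *If $e^\star\le m^{-n_1}\delta/\theta$, then the graph has a $c$-clique.*

*Proof of 1.* Let $U$ be spanned by the edges of the clique. Then $\Lambda U=U$, and $\Delta U$ consists of the vectors of sum zero supported on the vertices of the clique.

The clique has one edge between each pair of classes. So there is a matrix $Y_1=Y_2$, whose columns are coordinate vectors, with $Y_1P_1u=u$ on $U$. Likewise there is a matrix $Y_3$, whose columns are differences of two coordinate vectors, with $Y_3P_3v=v$ on $\Delta U$. Put $Y=Y_1\oplus Y_2\oplus Y_3$. Then $\|Y\|_F^2=2k+2(c-1)\le4m$.

We have $\phi(\alpha)=Y\pi(\alpha)$ whenever $\alpha_1,\dots,\alpha_4\in U$ and $\alpha_5\in\Delta U$. Thus $\Phi_r-Y\Pi_r$ has nullity at least $k_r$. Obtain $M_r$ by putting $Y$ in the lower left corner of $T_r$. Its Schur complement is $\tau(\Phi_r-Y\Pi_r)$, so $\operatorname{rank}M_r\le\ell_r$. Now apply (13).

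*Proof of 2.* Put $\eta=m^{-n_1}$ and $\mu=\eta/\theta\le1/\delta$. Write $x\lesssim y$ when $x\le m^Cy$ for a constant $C$ depending only on $R$. These constants do not depend on $\theta$ or $n_1$. We choose $n_1$ last, large enough to dominate all of them.

*Step 1: an inequality on the kernels.* Take matrices $M_r$ with error at most $\mu\delta$. By (13),

$$\|\bar E\|_F\le\mu,\qquad\|E_r-\bar E\|_F\le\mu\delta,\qquad\|E_r\|_F\le2\mu.$$

Partition $E_r$ like $T_r$. Since $2\mu/\tau\le2\delta\le1/2$, the leading block of $M_r$ is invertible. Its Schur complement, divided by $\tau$, is

$$\Phi_r+\frac{E_r^{22}}\tau-E_r^{21}\Big(\mathbf I+\frac{E_r^{11}}\tau\Big)^{-1}\Big(\Pi_r+\frac{E_r^{12}}{\tau^2}\Big).$$

Because $\mu/\tau\le\delta$, this differs from $\Phi_r-\bar E^{21}\Pi_r$ by a matrix of norm $\lesssim\mu\delta$. Its kernel contains a subspace $N_r$ of dimension $k_r$. Summing over $r$ gives

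$$\|\phi(\alpha)\|\lesssim\mu\|\pi(\alpha)\|+\mu\delta\|\alpha\|\qquad\text{for }\alpha\in N_1\oplus\dots\oplus N_R. \tag{14}$$

*Step 2: approximate solutions of the tests.* We claim that for $j=1,2,3$ there is a subspace $\mathcal K_j\subset N_1\oplus N_2\oplus N_3$, of dimension at least $3k-(d_1+\dots+d_j)$, on which

$$\|\psi_i(\alpha)\|\lesssim\eta\|\alpha\|\qquad(i\le j). \tag{15}$$

Here the tests are evaluated with $\alpha_4=\alpha_5=0$.

Let $j'$ be the largest index with $t_{j'}=t_j$. For $j<i\le j'$, block $i+2$ exists and $k_{i+2}=d_i$. Consider the vectors $\alpha\in\bigoplus_rN_r$ which are supported on blocks $1,2,3$ and these blocks $i+2$, and which satisfy $P_i\psi_i(\alpha)=0$ for all $i\le j'$. They form a space of dimension at least $3k-(d_1+\dots+d_j)$.

On this space $\|\pi(\alpha)\|\lesssim\theta t_j\|\alpha\|$, and we also have $\delta\le\theta t_j$. Hence (14) yields $\|\psi_i(\alpha)\|\lesssim\eta\|\alpha\|$ for $i\le j'$. For $j<i\le j'$, it follows that

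$$\|\alpha_{i+2}\|\lesssim\|(\alpha_1,\alpha_2,\alpha_3)\|+\eta\|\alpha\|.$$

Since $\eta$ is small, $\|\alpha\|\lesssim\|(\alpha_1,\alpha_2,\alpha_3)\|$. Projection onto the first three blocks is thus injective, and it does not change the tests with $i\le j$. Its image is the required $\mathcal K_j$.

*Step 3: the three subspaces nearly agree.* On $\mathcal K_1$, (15) gives $\|\alpha\|\lesssim\|(\alpha_1,\alpha_2)\|$. As $\dim\mathcal K_1\ge2k$, projection onto $N_1\oplus N_2$ is bijective. Taking preimages of $(u,0)$ and $(0,u)$ shows that every unit vector of $N_1$ or $N_2$ is at distance $\lesssim\eta$ from $N_3$. The three subspaces have equal dimension, so their orthogonal projectors differ by $\lesssim\eta$.

*Step 4: they are nearly spanned by edges.* On $\mathcal K_2$, (15) gives $\|\alpha\|\lesssim\|\alpha_1\|$. As $\dim\mathcal K_2\ge k$, projection onto $N_1$ is bijective. For a unit vector $u\in N_1$, the vector $\Lambda u$ is therefore at distance $\lesssim\eta$ from $N_2$, and hence from $N_1$.

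Let $Q$ be the orthogonal projector onto $N_1$. We have shown that $\|(\mathbf I-Q)\Lambda Q\|\lesssim\eta$. Since $\Lambda$ is Hermitian, $\|\Lambda Q-Q\Lambda\|\lesssim\eta$. The entries of this commutator are $(i-j)Q_{ij}$, so $Q$ is within $\lesssim\eta$ of its diagonal. By Weyl's inequality, it is within $\lesssim\eta$ of the coordinate projector $Q_0$ onto some set of exactly $k$ edges.

*Step 5: these edges form a clique.* On $\mathcal K_3$ we again have $\|\alpha\|\lesssim\|\alpha_1\|$, and now also $\|\Delta\alpha_1\|\lesssim\eta\|\alpha_1\|$. Replace $\alpha_1$ by $Q_0\alpha_1$. We find that the incidence matrix $\Delta_0$ of the chosen edges has at least $k-c+1$ singular values $\lesssim\eta$.

Every nonzero singular value of $\Delta_0$ is at least $1/m$. Indeed, take a real vector $x$ of sum zero on a connected component. It has an entry of modulus at least $\|x\|/\sqrt m$, which is joined by at most $m$ edges to an entry of the opposite sign. The Cauchy–Schwarz inequality gives $\|\Delta_0^Tx\|\ge\|x\|/m$.

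For large $n_1$, therefore, $\operatorname{rank}\Delta_0\le c-1$. If the components of the chosen subgraph have $\nu_i$ vertices, this says that $\sum_i(\nu_i-1)\le c-1$. The subgraph then has at most $\sum_i\binom{\nu_i}2\le\binom c2$ edges, with equality only if they form a $c$-clique. It has exactly $k=\binom c2$ edges. ∎

*Proof of Theorem 8.* Take $\theta=m^{-n_0}$ for a large constant $n_0$, and put

$$\lambda=\delta^2,\qquad\beta=\frac{m^{-n_1}\delta}{2\theta}.$$

Apply Lemma 9 to the data of subsection 5.2. The resulting tensor has polynomial bit size, and $m\le J+K=O(m)$. The columns of $A$ have equal norms, at most one. After normalization, their Gram matrix therefore has smallest eigenvalue at least $\lambda$.

If the graph has a clique, Lemmas 9 and 10 give $\mathrm{OPT}_\lambda\le4Rm\delta^2$. Since $\lambda^{-\gamma_R}=\theta^{-2}$ and $\lambda\le\theta^2$, the right-hand side of (9) is at most

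$$O(m^{q+1})\,\theta^{2\varepsilon}\,\frac{\delta^2}{\theta^2}+2^{-b}.$$

For large $n_0$ and a suitable $b=O(\log m)$, this is at most $\beta^2$.

If the graph has no clique, then $e^\star>2\beta$. By Lemma 9, every sum of $R$ blocks has error greater than $\beta$. Evaluating the error of the returned approximation thus decides the clique problem. Finally, $\lambda$ is a fixed negative power of $m$. ∎

**COROLLARY 11.** *Fix $R\ge3$. Unless P = NP, no polynomial-time algorithm always fits $R$ rank-$(1,L,L)$ blocks with squared error at most a polynomial in the dimensions times the infimum over all such fits, plus $2^{-b}$.*

*Proof.* The infimum is at most $\mathrm{OPT}_\lambda$, so such an algorithm would satisfy (9) with $\varepsilon=\gamma_R$. ∎

In particular, this applies to deflation, alternating least squares and Gauss–Newton methods whenever they are run in polynomial time.

## 6. Conclusion

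With a fixed number of rank-$(1,L,L)$ blocks, exact decomposition is solvable in randomized polynomial time for up to three blocks, and it is NP-hard from four on. Least-squares fitting is hard already for three. Quasi-optimality relative to well-conditioned mixing vectors can be achieved at a price proportional to $1/\lambda$. For five or more blocks, the exponent of $\lambda$ cannot be improved unless P = NP.

Several questions remain open. We have no lower bound for fitting two blocks. For three and four blocks, the optimal exponent is only located in $[1/3,1]$ and $[1/2,1]$, respectively. Our reductions do not determine the best factor when $\lambda$ is a constant independent of the dimensions. Finally, Algorithms 1 and 2 have running times of high polynomial degree, and practical versions of them remain to be found.
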